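# Rank-Aware Joint Sparsity with Partially Known Support Beyond the Spark and ℓ₁ Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study noiseless recovery of a matrix with $k$ non-zero rows, $s$ of which have unknown locations. We first give a uniqueness condition that strictly contains the spark–rank condition of Besson *et al.* We then show that rank also improves the sharp restricted isometry bound of $\ell_1$-minimization. At every order of at least $k+s/2$, the number $s$ in that bound can be replaced by an effective sparsity between $2s/\pi$ and $s$, determined by the ranks of subsets of rows. With a fixed margin in the hypothesis, decoding takes polynomially many convex programs. For real rows in general position of rank $r\le s/2$, the threshold at order $k+s$ exceeds $1/\sqrt2$ from $r=3$ and exceeds $0.78$ for large $r$. For arbitrary signals with $s$ large and unknown rows of rank at most $s/3$ ($s/5$ if complex), a constant below $1/\sqrt2$ suffices at exactly the order of the spark–rank condition.**

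***Index Terms*—Compressed sensing, joint sparsity, partially known support, rank awareness, restricted isometry.**

## I. Introduction

The multiple measurement vectors (MMV) problem asks for a row-sparse matrix $X\in\mathbb K^{n\times N}$ given $Y=AX$, where $A\in\mathbb K^{m\times n}$ and $\mathbb K$ is $\mathbb R$ or $\mathbb C$. Suppose that $X$ has $k$ non-zero rows, of which a set $J_0$ is known, and put $s=k-|J_0|$. The natural program is

$$\min_{X'}\ \|X'_{(\bar J_0)}\|_{0,\mathrm{row}}\quad\text{subject to}\quad Y=AX'.\tag{1}$$

Building on [2], [3], Besson *et al.* [1, Thm. 2] prove that $X$ is its unique solution if

$$2k<\operatorname{spark}(A)+\operatorname{rank}(Y_a)-1,\qquad Y_a=[Y,A_{J_0}].\tag{2}$$

In terms of the restricted isometry constants defined below, (2) reads $\delta_{2k-\operatorname{rank}(Y_a)+1}<1$. It comes with no efficient decoder.

Deterministic guarantees for efficient decoders form two groups. The first is rank-blind. The thresholding result [1, Thm. 3] has a hypothesis that forces $\delta_{3k-2|J_0|}<1/3$. The best published bound we know is

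$$\delta_{k+\ell}<\sqrt{\ell/(\ell+s)},\tag{3}$$

due to Cai and Zhang [4] for $J_0=\emptyset$ and extended to known supports and mixed norms in [5], [6]. For $J_0=\emptyset$ and $\ell\ge k/3$, it is sharp for $\ell_1$-minimization [4] and for the LASSO [7]. In the worst case, mixed-norm minimization gains nothing from rank [8].

The second group contains MUSIC [9] and its greedy extensions [8], [10], [11]. For rows in general position of rank $r$, Kim *et al.* [12] obtain the condition $\delta_{k+1}<\sqrt r/(\sqrt{k+r/4}+\sqrt{r/4})$. Its order is low, but its threshold stays below $0.62$ and vanishes as $r/k\to0$. Other gains rely on random matrices or random signals [13], [14].

In Section II, we weaken (2) and construct a decoder for which rank improves (3). In Section III, we derive explicit thresholds and exhibit signals that are recovered although (2) fails. Section IV concludes. Like (2), all our results concern noiseless measurements.

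## II. Rank Awareness with Partially Known Support

### A. Notation

We write $A_T$ for the columns of $A$ indexed by $T$, $X_{(T)}$ for the rows of $X$ indexed by $T$, and $\bar T$ for the complement of $T$. The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_{2,1}$ is the sum of the row norms. The support of $X$ is the disjoint union $J=J_0\cup J_1$, with $|J|=k$ and $|J_1|=s\ge1$. If $A_J$ is injective, then $\operatorname{rank}(Y_a)=|J_0|+\operatorname{rank}(X_{(J_1)})$.

Fix an integer $\ell\ge1$. Let $a,b$ be the best constants such that $a\|v\|^2\le\|Av\|^2\le b\|v\|^2$ for all $(k+\ell)$-sparse $v$. Set

$$\delta_{k+\ell}=\frac{b-a}{b+a},\qquad \gamma^2=\frac{\delta_{k+\ell}^2}{1-\delta_{k+\ell}^2}=\frac{(b-a)^2}{4ab}.$$

This $\delta_{k+\ell}$ never exceeds the usual symmetric constant. Every hypothesis on $\gamma$ includes $a>0$.

Let $(\mu^2,\nu)=(2/\pi,1)$ over $\mathbb R$ and $(\pi/4,1/2)$ over $\mathbb C$. A standard Gaussian $g\in\mathbb K^d$ satisfies $\mathbb E|g_1|=\mu$ and $\mathbb E\|g\|^3=(d+\nu)\mathbb E\|g\|$. Define

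$$\kappa_d=\frac{\mu^2d^2}{\mathbb E\|g\|\,\mathbb E\|g\|^3}.$$

The Cauchy–Schwarz inequality gives $\kappa_d\le\mu^2\le\kappa_d(1+\nu/d)$. The *effective sparsity* of $X$ is

$$s_{\rm eff}=\max_{\emptyset\ne D\subset J_1}\phi\big(|D|,\operatorname{rank}X_{(D)}\big),\qquad \phi(q,d)=q\min\Big\{1,\ \kappa_d\Big(1+\nu\,\frac{q+\ell}{\ell d}\Big)\Big\}.\tag{4}$$

Since $\mu^2q\le\phi(q,d)\le q$, we have $\mu^2s\le s_{\rm eff}\le s$.

### B. Uniqueness of the Row-Sparsest Solution

We begin with an elementary criterion. The kernel dimensions in it are local versions of generalized Hamming weights [15], which were applied to interleaved codes in [16].

**Theorem 1.** *Suppose that $A_J$ is injective and that*

$$\dim\ker A_{J\cup T}<\operatorname{rank}X_{(D)}\tag{5}$$

*for every non-empty $D\subset J_1$ and every $T\subset\bar J$ with $|T|\le|D|$. Then $X$ is the unique solution of (1). These hypotheses hold whenever (2) does.*

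*Proof.* Let $X'$ be feasible with at most $s$ non-zero rows outside $J_0$. Put $T=\operatorname{supp}(X')\setminus J$ and $D=J_1\setminus\operatorname{supp}(X')$, so that $|T|\le|D|$. If $D$ is empty, injectivity gives $X'=X$. Otherwise the columns of $X-X'$ lie in $\ker A_{J\cup T}$, and $X-X'$ agrees with $X$ on $D$. This contradicts (5).

Under (2), $A_J$ is injective because $\operatorname{rank}(Y_a)\le k$. The left side of (5) is at most $\max\{0,\,k+|D|-\operatorname{spark}(A)+1\}$. The right side is at least $\max\{1,\,|D|-k+\operatorname{rank}(Y_a)\}$. Hence (2) implies (5). □

To connect (5) with restricted isometry, we need two lemmas. The first is a null space form of the estimate of Cai and Zhang [4], proved here for both fields.

**Lemma 1.** *Let $B$ satisfy the bounds $a,b$ on $K$-sparse vectors. If $BH=0$, $\ell'\ge1$ is an integer and $|Q|+\ell'\le K$, then*

$$\|H_{(Q)}\|_F\le\frac{\gamma}{\sqrt{\ell'}}\,\|H_{(\bar Q)}\|_{2,1}.\tag{6}$$

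*Proof.* First let $H=h$ be a non-zero vector, so that $\theta=\|h_{\bar Q}\|_1/\ell'>0$. Put $R=\{j\notin Q:|h_j|>\theta\}$ and $Q'=Q\cup R$, and note that $|R|<\ell'$. We may assume $h_{Q'}\neq0$. Choose $v$ supported on $Q'$ such that $\xi=B^*Bv$ equals $h$ on $Q'$.

Let $T\subset\bar Q'$ with $|T|\le\ell'-|R|$, and let $G$ be the Gram matrix of $B_{Q'\cup T}$. From $(G-a)(b-G)\succeq0$ we get

$$2\sqrt{ab}\,\|v\|\|Gv\|\le\|Gv\|^2+ab\|v\|^2\le(a+b)\langle v,Gv\rangle\le(a+b)\|v\|\|h_{Q'}\|.$$

Since $\|Gv\|^2=\|h_{Q'}\|^2+\|\xi_T\|^2$, this gives $\|\xi_T\|\le\gamma\|h_{Q'}\|$.

Outside $Q'$, the numbers $|h_j|/\theta$ lie in $[0,1]$ and sum to at most $\ell'-|R|$. As $\langle\xi,h\rangle=0$,

$$\|h_{Q'}\|^2\le\sum_{j\notin Q'}|h_j||\xi_j|\le\theta\max_T\|\xi_T\|_1\le\theta\sqrt{\ell'}\,\gamma\|h_{Q'}\|.$$

This proves (6) for vectors. For matrices, square, sum over the columns and apply Minkowski's inequality. □

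The second lemma is the source of the gain. It is a form of the Gaussian averaging behind the little Grothendieck inequality [17].

**Lemma 2.** *For a matrix $P$ with $d$ columns and a unit row vector $u$,*

$$\big(\mathbb E\,\|Pg\|\,|ug|\big)^2\le\kappa_d\big(\|P\|_F^2+\nu\|Pu^*\|^2\big).\tag{7}$$

*Proof.* Put $\zeta=ug$. Given $\zeta$, the mean of $\|Pg\|^2$ is $\|P\|_F^2+(|\zeta|^2-1)\|Pu^*\|^2$. Hence

$$\mathbb E\|Pg\|^2|\zeta|=\mu\big(\|P\|_F^2+\nu\|Pu^*\|^2\big).$$

By Cauchy–Schwarz and the independence of $\|g\|$ and $g/\|g\|$, the left side of (7) is at most

$$\mathbb E\big[|\zeta|\|g\|\big]\ \mathbb E\frac{\|Pg\|^2|\zeta|}{\|g\|}=\frac{\mu d}{\mathbb E\|g\|}\cdot\frac{d\ \mathbb E\|Pg\|^2|\zeta|}{\mathbb E\|g\|^3}.\qquad\square$$

**Theorem 2.** *If $\gamma^2s_{\rm eff}<\ell$, then $X$ is the unique solution of (1).*

*Proof.* The matrix $A_J$ is injective, so we check (5). Suppose that it fails for $D,T$, and put $q=|D|$ and $d=\operatorname{rank}X_{(D)}$. Since $a>0$, we have $q\ge|T|>\ell$.

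Let $J'=(J\setminus D)\cup T$, so $|J'|\le k$. Choose $H$ with $d$ independent columns in $\ker A_{J\cup T}$, normalized by

$$H_{(J)}^*H_{(J)}+H_{(J')}^*H_{(J')}=\mathrm{Id}.$$

Then $\beta=\|H_{(J)}\|_F^2$ and $\beta'=\|H_{(J')}\|_F^2$ sum to $d$. Lemma 1 with $Q=J$ and with $Q=J'$ gives $\ell\beta\le\gamma^2q\beta'$ and $\ell\beta'\le\gamma^2q\beta$. Adding these, $\ell\le\gamma^2q$.

Lemma 1 also gives $\sqrt\ell\,\|H_{(J)}g\|\le\gamma\|H_{(T)}g\|_1$. Multiply by $\|H_{(J)}g\|$ and take expectations. As $H_{(J)}$ has operator norm at most one, Lemma 2 yields

$$\sqrt\ell\,\beta\le\gamma\sqrt{\kappa_d(\beta+\nu)}\,\|H_{(T)}\|_{2,1}\le\gamma\sqrt{\kappa_d\,q\,\beta'(\beta+\nu)}.$$

The same bound holds with $\beta$ and $\beta'$ exchanged. Adding the two and using Cauchy–Schwarz gives $\ell\le\gamma^2\kappa_dq(1+2\nu/d)$. Since $(q+\ell)/\ell>2$, we conclude that $\ell\le\gamma^2\phi(q,d)$, a contradiction. □

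### C. A Rescaled Mixed-Norm Method with Partially Known Support

*1) Algorithm:* Multiplying the data on the right by an invertible matrix preserves the support but changes the mixed-norm minimizer. When that minimizer is wrong, we use its rows to choose the next multiplier.

The update follows the idea of Forster's rescaling [18], [19]. Projecting and orthonormalizing the residual comes from RA-ORMP [8], and the second solve follows two-step reweighting [20]. A different, non-convex use of right multiplication appears in [21].

The inputs are $A,Y,J_0,k,\ell$ and a margin $\varepsilon\in(0,1)$. Start with $I=J_0$ and run stages while $|I|<k$. At the start of a stage, let $\Pi$ be the projector onto the orthogonal complement of the range of $A_I$, and set

$$q=k-|I|,\qquad t=\lceil q/2\rceil,\qquad B=\Pi A_{\bar I}.$$

Let the $d$ columns of $V$ be an orthonormal basis of the range of $\Pi Y$. For $T\subset\bar I$, consider the second-order cone program

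$$\min_Z\ \|Z_{(\bar T)}\|_{2,1}\quad\text{subject to}\quad BZ=V.\tag{8}$$

The stage repeats the following steps.

1. Solve (8) with $T=\emptyset$. Call the solution $Z$, its rows $z_j$, and its ordered row norms $\rho_1\ge\rho_2\ge\cdots$.
2. Solve (8) with $T$ indexing the $t$ largest rows of $Z$. If this solution has at most $q$ non-zero rows, add its support to $I$ and end the stage.
3. If $\rho_1>2\sqrt\ell\sum_{i\ge t}\rho_i$, add the index of the largest row of $Z$ to $I$ and end the stage.
4. If $Z$ has at most $q+\ell$ non-zero rows, give each the weight $c_j=1$. Otherwise take $c_j=\min\{1,\|z_j\|/\theta\}$, with $\theta$ chosen so that $\sum_jc_j=q+\ell$. With $\eta=\varepsilon/12$, update

$$\Sigma=\frac1{q+\ell}\sum_{z_j\ne0}c_j\frac{z_j^*z_j}{\|z_j\|^2},\qquad V\leftarrow V(\mathrm{Id}-\eta\Sigma)^{1/2}.$$

The output is $A_I^\dagger Y$, placed on the rows $I$. We count each convex program as solved exactly.

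*2) Recovery guarantee:* The following is our main result.

**Theorem 3** (Rank-Aware Recovery with Partially Known Support)**.** *Let $Y=AX$ and $\ell\ge s/2$, and suppose that*

$$\delta_{k+\ell}<\sqrt{\frac{\ell}{\ell+s_{\rm eff}}}.\tag{9}$$

*Then $X$ is the unique solution of (1). For any $\varepsilon\in(0,1)$ with $\gamma^2s_{\rm eff}\le(1-\varepsilon)\ell$, the algorithm returns $X$ after solving $O(s\,\varepsilon^{-2}\log(2\ell/\varepsilon))$ programs (8).*

Condition (9) is equivalent to $\gamma^2s_{\rm eff}<\ell$. Neither it nor the number of programs depends on the magnitudes or the conditioning of the rows of $X$.

To prove the theorem, consider a stage with $J_0\subset I\subsetneq J$, and put $D=J\setminus I$, so that $|D|=q$. Since $\|Bv\|=\min_y\|A_Iy+A_{\bar I}v\|$, the matrix $B$ satisfies the bounds $a,b$ on $(q+\ell)$-sparse vectors. In particular $d=\operatorname{rank}X_{(D)}$.

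Throughout the stage, $V=BW$ for a matrix $W$ of rank $d$ with support exactly $D$. Initially the singular values of $W$ lie in $[b^{-1/2},a^{-1/2}]$. Step 4 multiplies $W$ on the right by $(\mathrm{Id}-\eta\Sigma)^{1/2}$, where $\Sigma\succeq0$ and $\operatorname{tr}\Sigma\le1$.

**Lemma 3.** *(i) If $T\subset D$ and $\gamma^2(q-|T|)<\ell$, then $W$ is the only solution of (8). (ii) If $X$ is the unique solution of (1), every feasible point of (8) with at most $q$ non-zero rows has support $D$.*

*Proof.* (i) If $W+H$ is a solution, optimality and Lemma 1 give

$$\|H_{(\bar D)}\|_{2,1}\le\|H_{(D\setminus T)}\|_{2,1}\le\gamma\sqrt{(q-|T|)/\ell}\ \|H_{(\bar D)}\|_{2,1}.$$

Thus $H_{(\bar D)}=0$, and $H=0$ because $B_D$ is injective.

(ii) If the support is $S$, the range of $Y$ lies in that of $A_{I\cup S}$, and $|I\cup S|\le k$. Uniqueness forces $I\cup S=J$. □

**Lemma 4.** *Suppose that $X$ is the unique solution of (1), that $\ell\ge q/2$, and that $\gamma^2\phi(q,d)\le(1-\varepsilon)\ell$. Then the stage ends after $O(\varepsilon^{-2}\log(2\ell/\varepsilon))$ passes and adds a non-empty subset of $D$ to $I$.*

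*Proof.* From $\phi(q,d)\ge2q/\pi$ we have $\gamma^2q<2\ell$. In a given pass, put $H=Z-W$ and $\Lambda=\|Z_{(\bar D)}\|_{2,1}$.

*No wrong index is added.* Step 2 is covered by Lemma 3(ii). The test in Step 3 can succeed only if $t\ge2$. Let $Q$ be the union of $D$ and the indices of the $t-1$ largest rows of $Z$. As $t\le\ell$, Lemma 1 with $\ell'=1$ gives

$$\|H_{(Q)}\|_F\le2\sqrt\ell\sum_{i\ge t}\rho_i.$$

If the largest row lies outside $D$, it is a row of $H_{(Q)}$, so the test fails.

*An unsuccessful pass has a large error.* Suppose that the pass reaches Step 4. Since $\gamma^2(q-t)<\ell$, Lemma 3(i) shows that one of the $t$ largest rows of $Z$ lies outside $D$. Hence $Z\neq W$, $\Lambda>0$ and $\rho_t\le\Lambda$. Lemma 3(i) with $T=\emptyset$ also rules out $\phi(q,d)=q$, so the hypothesis reads

$$\gamma^2\kappa_d\Big(q+\nu\,\frac{q+\ell}{\ell}\,\frac qd\Big)\le(1-\varepsilon)\ell.\tag{10}$$

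We have $\sum_{i\ge t}\rho_i\le(q+1)\Lambda$, and the test in Step 3 failed. With Lemma 1 and $q\le2\ell$, this gives

$$\|W\|_F\le\sqrt q\,\rho_1+\|H_{(D)}\|_F\le\big(2\sqrt{q\ell}\,(q+1)+\sqrt2\big)\Lambda\le10\ell^2\Lambda.$$

Put $\omega=\varepsilon/(80\ell^3)$ and $\lambda=\omega\|W\|_F$. Then $q\lambda\le\varepsilon\Lambda/4$.

*The update is aligned with the true rows.* Let $w_j$ be the rows of $W$, and let $P$ have the rows

$$p_j=\frac{w_j}{\sqrt{\|w_j\|^2+\lambda^2}},\qquad j\in D.$$

Then $\|p_j\|\le1$ and $\langle p_j,w_j\rangle\ge\|w_j\|-\lambda$. Therefore

$$\|z_j\|\ge\|w_j\|-\lambda+\operatorname{Re}\langle p_j,z_j-w_j\rangle.$$

Summing over $D$ and using $\|Z\|_{2,1}\le\|W\|_{2,1}$, we obtain

$$(1-\varepsilon/4)\Lambda\le-\operatorname{Re}\langle P,H_{(D)}\rangle\le\mathbb E\,\|Pg\|\,\|H_{(D)}g\|.\tag{11}$$

Let $\theta_*=\Lambda/\ell$, $R=\{j\notin D:\|z_j\|>\theta_*\}$ and $\ell'=\ell-|R|\ge1$. For the non-zero rows of $Z$ outside $D\cup R$, put

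$$c_j'=\|z_j\|/\theta_*,\qquad e_j=\|Pz_j^*\|^2/\|z_j\|^2.$$

Then $\sum_jc_j'\le\ell'$. Also $c_j'\le c_j$: whenever Step 4 uses a level $\theta$, we have $q+\ell\le q+\Lambda/\theta$, so $\theta\le\theta_*$.

Apply Lemma 1 to $Hg$ with $Q=D\cup R$, then Lemma 2 with $\|P\|_F^2\le q$, and finally Cauchy–Schwarz. With $\Delta=\operatorname{tr}(P\Sigma P^*)$, the right side of (11) is at most

$$\frac{\gamma\sqrt{\kappa_d}\,\theta_*}{\sqrt{\ell'}}\sum_jc_j'\sqrt{q+\nu e_j}\ \le\ \gamma\sqrt{\kappa_d}\,\theta_*\sqrt{q\ell+\nu(q+\ell)\Delta}.$$

Consequently

$$(1-\varepsilon/2)\ell\le\gamma^2\kappa_d\Big(q+\nu\,\frac{q+\ell}{\ell}\,\Delta\Big).$$

Subtract (10). Since $\gamma^2\kappa_dq\le\ell$ and $\nu(q+\ell)/\ell\le3$, it follows that

$$\Delta\ge q\,(1/d+\varepsilon/6).\tag{12}$$

*Only a few updates are possible.* Consider the potential

$$\Psi=\frac1q\sum_{j\in D}\log\big(\|w_j\|^2+\omega^2\|W\|_F^2\big).$$

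Initially $\Psi\le\log(2d/a)$. An update lowers $\|w_j\|^2$ by $\eta\,w_j\Sigma w_j^*$ and does not increase $\|W\|_F$. It therefore lowers $\Psi$ by at least $\eta\Delta/q$, which is at least $\eta/d+2\eta^2$ by (12).

On the other hand, an update multiplies $\det(W^*W)$ by $\det(\mathrm{Id}-\eta\Sigma)\ge1-\eta\ge e^{-\eta-\eta^2}$. Since $\|W\|_F^2\ge d\det(W^*W)^{1/d}$, after $i$ updates we have

$$\Psi\ge\log(\omega^2d/b)-i(\eta+\eta^2)/d.$$

Comparing the two estimates gives $i\eta^2\le\log\big(2b/(a\omega^2)\big)$. Finally, $b/a\le4(1+\gamma^2)\le12\ell$, which yields the stated bound. □

*Proof of Theorem 3.* Uniqueness is Theorem 2. By (4), Lemma 4 applies to every stage with $J_0\subset I\subsetneq J$. Hence $I=J$ after at most $s$ stages, and $A_J^\dagger Y=X_{(J)}$. □

## III. Application to Rank-Defective Signals

We use the values $\kappa_2=16/(3\pi^2)$ and $\kappa_3=9/16$ over $\mathbb R$, and $\kappa_3=128/175$ over $\mathbb C$.

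### A. Arbitrary Signals of Given Rank

In (2), each additional unit of rank counts as one known index. The next result shows that the same is true in (3), up to a fixed fraction of $s$.

**Corollary 1.** *For each $0<\alpha<1-\mu^2$ there is an $s_0$ with the following property. Let $s\ge s_0$, and let $r$ be an integer with $1\le r\le\min\{\operatorname{rank}(Y_a)-|J_0|,\ \alpha s\}$. If $\varepsilon\in(0,1)$,*

$$\ell\ge s-r+1\qquad\text{and}\qquad\gamma^2(s-r+1)\le(1-\varepsilon)\ell,$$

*then $X$ can be recovered from $Y=AX$ by solving $O(n+s\,\varepsilon^{-2}\log(2\ell/\varepsilon))$ programs (8).*

*Proof.* Since $\operatorname{spark}(A)>k+\ell$, condition (2) holds and $X$ is unique. Also $\ell\ge s/2$. Deleting a row lowers the rank by at most one, so every stage has $q\le\min\{s,\ s-r+d\}$.

If $d\le2$, replace the stage by running Step 2 for each singleton $T$. As $q-1\le s-r+1$, Lemma 3 shows that this completes the support.

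If $d\ge3$, put $x=q/(s-r+1)$. Then

$$\frac{\phi(q,d)}{s-r+1}\le x\,\kappa_d\Big(1+\nu\,\frac{1+x}{d}\Big).$$

We have $x\le1/(1-\alpha)<\mu^{-2}$, so the right side is at most one for $d\ge d_0(\alpha)$. For $3\le d<d_0$, we have $x\le1+d_0/((1-\alpha)s)$, and it suffices that $\kappa_d(1+2\nu/d)<1$. At $d=3$, this quantity equals $15/16$ over $\mathbb R$ and $512/525$ over $\mathbb C$. For $d\ge4$, it is at most $3/\pi$ and $5\pi/16$, respectively.

Thus $\phi(q,d)\le s-r+1$ for large $s$, and Lemma 4 applies. □

In particular, suppose that $s$ is large and $\operatorname{rank}(Y_a)-|J_0|\le s/3$ over $\mathbb R$, or $\le s/5$ over $\mathbb C$. Taking $\ell=k-\operatorname{rank}(Y_a)+1$ gives the recovery condition

$$\delta_{2k-\operatorname{rank}(Y_a)+1}<1/\sqrt2.$$

This is exactly the order in (2). At the same order and rank $s/3$, the threshold in (3) tends to $\sqrt{2/5}<0.633$.

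### B. Rows in General Position

A bounded rank already gives a constant-factor gain when the rows are in general position.

**Corollary 2.** *Suppose that $X_{(J_1)}$ has rank $r\le s/2$ and that any $r$ of its rows are independent. Then Theorem 3 holds with $s_{\rm eff}=\phi(s,r)$.*

*Proof.* Sets of at least $r$ rows have rank $r$, and $\phi(q,r)$ increases with $q$. Smaller sets contribute at most $r\le s/2\le\phi(s,r)$. □

The table lists the resulting thresholds over $\mathbb R$, rounded down.

| Order | Bound (3) | $r=2$ | $r=3$ | $r=10$ | $r\to\infty$ |
|---|---|---|---|---|---|
| $k+s$ | 0.707 | 0.707 | 0.718 | 0.760 | 0.781 |
| $k+2s$ | 0.816 | 0.823 | 0.838 | 0.860 | 0.870 |

The two rows correspond to the orders in Theorems 1 and 3 of [1]. Over $\mathbb C$, the limits are $0.748$ and $0.847$.

### C. Recovery Beyond the Spark–Rank Bound

Work over $\mathbb R$ with $J_0=\emptyset$, and let $k\ge600$ be a multiple of $10$. Take $A=\mathrm{Id}-uu^*$, where the unit vector $u$ has $19k/10$ equal non-zero entries. Then $\operatorname{spark}(A)=19k/10$. For $\ell=k/2$, we have $a=4/19$, $b=1$ and $\gamma^2=225/304$.

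Let $X$ have $60$ columns and $k$ non-zero rows, any $60$ of which are independent. Condition (2) would require $k<590$, so it fails. However, Corollary 2 gives

$$\gamma^2s_{\rm eff}\le\frac{225}{304}\cdot\frac2\pi\cdot\frac{21}{20}\,k<0.495\,k<\ell.$$

Every such $X$ therefore satisfies (5) and is recovered by the algorithm. No guarantee that ignores rank can cover this matrix, whatever the decoder: splitting $u$ into two halves produces distinct $k$-sparse vectors with the same measurements.

## IV. Conclusion

We have weakened the uniqueness condition of [1] and shown that rank lowers the sparsity entering the sharp $\ell_1$ restricted isometry bound. For real rows in general position, the reduction approaches a factor $2/\pi$ as the rank grows. For arbitrary signals with $s$ large, rank counts as known support up to a fixed fraction of $s$.

The decoder needs a restricted isometry hypothesis, which (2) alone does not provide. We have not treated noise, and we do not claim that the constants in (4) are optimal.
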